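# On the rank of 0,1 programs with local constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cornuéjols and Li showed that a 0,1 program with $n$ binary variables can need $n$ rounds of Gomory mixed integer cuts. Which kinds of constraints force a rank of this order? We answer this question for programs built from a fixed finite set of relations on $q$ values, each constraint being written as the convex hull of its solutions. Either all these programs have rank at most $3q-2$, or their maximum rank is $\Theta(n)$. Linear optimization is polynomial in the first case and NP-hard in the second. We also show that the integrality gap of any feasible full-dimensional program of this form reappears, up to $\epsilon$, after linearly many rounds on larger programs with the same relations. In particular, a sublinear number of rounds does not improve the worst-case gap of the basic linear program of any finite-valued constraint satisfaction problem. Finally, we give polytopes with semi-definite rank 1 and linear mixed integer rank.

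**Key words.** mixed integer cut – split cut – rank – integrality gap – constraint satisfaction

## 1. Introduction

Consider a finite set $V$ of variables, each $v\in V$ with a finite domain $D_v$, and a finite set of constraints. A constraint $e$ has a nonempty scope $V(e)\subseteq V$ and a relation $S_e$, the set of assignments to $V(e)$ that it allows. We call this a *program*. Encode assignments by $n=\sum_v|D_v|$ binary variables, where $x_{v,a}=1$ means that $v$ takes the value $a$. The linear relaxation is
$$P\equiv\Big\{x\in \mathbb R^n_+ \ \Big|\ \sum_{a}x_{v,a}=1 \text{ for all } v,\quad (x_v)_{v\in V(e)}\in Conv(S_e)\text{ for all } e\Big\},$$
and the set $P_I$ of its 0,1 points is the set of solutions. If all domains have two elements, this is an ordinary 0,1 program in which each constraint has been replaced by its own integer hull.

Let $P^k$ be the polytope obtained from $P$ by $k$ rounds of all Gomory mixed integer cuts. The *mixed integer rank* is the least $k$ with $P^k=Conv(P_I)$. It is at most $n$ by a theorem of Balas [2]. Cornuéjols and Li [11] showed that a polytope in the $n$-cube with $2^n$ constraints attains this bound. We determine the order of the maximum rank when the constraints come from a prescribed list.

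Let $\Gamma$ be a set of relations on a set $D$. In a *$\Gamma$-program*, every domain is $D$, and every constraint applies a relation of $\Gamma$ to a tuple of variables, with repetitions allowed.

**Theorem 1.** *Let $\Gamma$ be a finite set of relations on a set of $q$ elements. Exactly one of the following holds.*

*(i) Every $\Gamma$-program has mixed integer rank at most $3q-2$.*

*(ii) The maximum mixed integer rank of $\Gamma$-programs with at most $n$ binary variables is $\Theta(n)$.*

*Minimizing a linear function over the solutions of a $\Gamma$-program takes polynomial time in case (i) and is NP-hard in case (ii).*

Thus growth rates such as $\log n$ or $\sqrt n$ never occur. Unless P = NP, a bounded number of rounds solves exactly those problems of this form that have a polynomial algorithm.

The lower bound comes from a stronger statement about approximation. A program is *full-dimensional* if $\dim P=\sum_v(|D_v|-1)$.

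**Theorem 2.** *Take a feasible full-dimensional program and a linear objective, with minimum $LP$ over the relaxation and $IP$ over the solutions. For every $\epsilon>0$ there is $\delta>0$ such that, for every large $N$, there is a program with $n=\Theta(N)$ binary variables and $O(n)$ constraints for which:*

*(a) the variables and constraints are copies of the original ones, and the costs of each variable are a positive multiple of its original costs;*

*(b) the minimum over $P_I$ is at least $IP-\epsilon$;*

*(c) the minimum over $P^{\lfloor\delta n\rfloor}$ is at most $LP+\epsilon$.*

For example, starting from complete graphs and hypergraphs, linearly many rounds leave a gap of $2-\epsilon$ for vertex cover and of $k-\epsilon$ for vertex cover in $k$-uniform hypergraphs.

The theorem also covers every finite-valued constraint satisfaction problem, such as maximum cut or unique games. Fix a default value for each variable. Give each cost function its own 0,1 variable for every product $\prod_{v\in J}x_{v,a_v}$, where $J$ consists of at least two variables of its scope and no $a_v$ is a default. These products, the nondefault $x_{v,a}$ and the constant 1 form a basis of the functions on the scope. So the objective becomes linear, the program is full-dimensional, and $P$ is the basic linear program of the problem.

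Dash and Dubey [13] proved a linear lower bound on the mixed integer rank of Tseitin polytopes, which have $O(n)$ constraints. Bodur, Del Pia, Dey and Molinaro [5] bounded the rank of packing and covering programs from below in terms of the integrality gap. For general pure integer programs, Bhardwaj and Narayanan [4] recently gave a polynomial upper bound.

Gaps were known to persist under other procedures for particular problems. For Chvátal cuts, see [7], [14] on random satisfiability and parity constraints, and Singh and Talwar [24] on vertex cover, maximum cut and unique games. Schoenebeck, Trevisan and Tulsiani [23] treated vertex cover and maximum cut under linearly many Lovász–Schrijver rounds. The closest analogue of Theorem 2 is due to Ghosh and Tulsiani [16]: every gap of the basic linear program persists for $\Omega(\log n/\log\log n)$ Sherali–Adams levels. Their result cannot be extended to linearly many levels, as maximum cut shows [18].

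The division into polynomial and NP-hard cases is due to Takhanov [25], and we use its description by Kolmogorov and Živný [19]. Thapper and Živný [26] studied it for the Sherali–Adams hierarchy. What is new in Theorem 1 is the pair of rank bounds.

## 2. Split cuts on sparse programs

Nemhauser and Wolsey [22] identified mixed integer cuts with the split cuts of Cook, Kannan and Schrijver [10]; see also [11]. For a rational polytope $Q\subseteq[0,1]^n$, this gives
$$Q^1=\bigcap_{(\pi,\pi_0)\in \mathbb Z^{n+1}}Conv\{x\in Q\mid \pi x\le\pi_0\ \text{ or }\ \pi x\ge\pi_0+1\}.\tag{1}$$
Using only the disjunctions $x_j\le0$ or $x_j\ge1$ gives the lift-and-project closure [3]. We write $Q^{[k]}$ for its iterates, so that $Q^k\subseteq Q^{[k]}$.

The *graph* $H$ of a program has a node for each variable and each constraint, and it joins $e$ to the variables in $V(e)$. The *labels* of a variable $v$ are the elements of $D_v$, and those of a constraint $e$ are the elements of $S_e$. A *labeling* of a node set $U$ gives each node a label so that adjacent nodes of $U$ agree. A *fractional labeling* $p$ of $U$ gives each node $u$ a distribution $p_u$ on its labels, so that $p_v$ is the marginal of $p_e$ for adjacent $e,v\in U$. We say that $p$ is *exact* on $U$ if it is a convex combination of labelings of $U$. The points of $P$ are the restrictions $x(p)$ of the fractional labelings of $H$ to the variables.

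A relation is *spanning* if its convex hull is full-dimensional in the product of the simplices of its variables. In a full-dimensional program all relations are spanning, and every point in the relative interior of $P$ equals $x(z)$ for a fractional labeling $z$ with positive entries.

**Theorem 3.** *Fix a finite set of spanning relations, an integer $\Delta\ge2$ and $\tau>0$. There are constants $g,\eta,C>0$ with the following property. Consider a program with these relations whose graph has maximum degree at most $\Delta$ and girth greater than $g$, and in which every set $U$ of at most $m$ nodes spans at most $(1+\eta)|U|$ edges. Let $z$ be a fractional labeling with all entries at least $\tau$, and let $0\le r\le m/C$ be an integer. If a rational polytope $Q$ contains every point of $P$ that differs from $x(z)$ on at most $Cr$ variables, then $x(z)\in Q^r$. In particular, $x(z)\in P^r$.*

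The rest of this section proves Theorem 3. Constants depend only on the relations, $\Delta$ and $\tau$.

Since $S_e$ is spanning, there is a linear map $\Lambda_e$ that sends zero-sum vectors $(d_v)_{v\in V(e)}$ to a zero-sum vector on $S_e$ with these marginals. Fix $0<\theta\le\tau/4$ such that $\|d\|_\infty\le\theta$ implies $\|\Lambda_e d\|_\infty\le\tau/4$. Call $p$ *loose* at $u$ if all entries of $p_u$ are at least $\tau/2$.

**Lemma 1.** *Let $p$ be a fractional labeling of $U$, and let $u\in U$ have at most one neighbor in $U$. If $p$ is exact on $U\setminus\{u\}$, then it is exact on $U$. In particular, $p$ is exact on induced forests.*

*Proof.* Draw a labeling of $U\setminus\{u\}$ with mean $p$. If $u$ has no neighbor in $U$, draw its label from $p_u$. Otherwise, if $u$ is a variable, read its label from its neighbor. If $u$ is a constraint, draw its label from $p_u$ conditioned on the label of its neighbor. □

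The next lemma confines the effect of fixing a variable to a bounded distance. It is a general form of the "splash" used for vertex cover in [23].

**Lemma 2.** *There are an even constant $R\ge4$ and a constant $0<\sigma\le\tau$ with the following property. Let $T$ be an induced subtree of $H$ rooted at a variable $w$, and let $p$ be a fractional labeling of $T$ that is loose everywhere. Then there are fractional labelings $p^a$ of $T$, for $a\in D_w$, such that $p=\sum_ap_w(a)p^a$. Each $p^a$ gives $w$ the label $a$, equals $p$ at depth $R$ and beyond, and has all nonzero entries at least $\sigma$.*

*Proof.* Generate a random labeling $X$ from the root outward, as in Lemma 1. The variables along a path from $w$ form a Markov chain. Let $v,v'$ be consecutive variables on such a path, joined by $e$, and let $f$ be a nonconstant function on $D_{v'}$. Then $f(X_{v'})$ is not a function of $X_v$, since otherwise $S_e$ would satisfy a nontrivial linear equation. By compactness, there is a constant $\rho<1$ such that
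$$\mathrm{Var}\,E[f(X_{v'})\mid X_v]\le\rho\,\mathrm{Var}\,f(X_{v'}).$$
Iterating this for a variable $v$ at depth $2j$ gives
$$|\Pr(X_v=b\mid X_w=a)-p_v(b)|\le(2\rho^j/\tau)^{1/2}.$$
Choose $R$ so that the right side is at most $\theta$ when $2j=R-2$.

Up to depth $R-2$, let $p^a_u$ be the law of $X_u$ given $X_w=a$. From depth $R$ on, let $p^a_u=p_u$. For a constraint $e$ at depth $R-1$ with parent $v$, let $p^a_e=p_e+\Lambda_ed$, where $d_v=p^a_v-p_v$ and $d$ vanishes on the other variables. This is a fractional labeling, and $\sum_ap_w(a)p^a=p$ by linearity. Nonzero transition probabilities of $X$ are at least $\tau/2$, so $\sigma=(\tau/4)^R$ works. □

We now fix the constants
$$\ell=8R+6,\quad h=6\ell,\quad g=2h,\quad B=(\Delta+1)\Delta^R,\quad M=2hB,\quad \eta=\frac1{4M}.$$
An *ear* of a node set $W$ is a path or cycle that starts and ends in $W$, has at least one inner node, and has all inner nodes outside $W$. The set $W$ is *closed* if it contains the variables of its constraints and has no ear of length at most $2h$. Closed sets have the following property.

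$(*)$ *A node at distance $j$ from $W$, where $1\le j\le h$, has exactly one neighbor at distance $j-1$. Its other neighbors are at distance $j+1$.*

Indeed, outside $W$ the constraints are at odd distance and the variables at even distance. Two neighbors at distance $j-1$ would produce an ear or a cycle of length at most $2h$.

The components of the subgraph induced by the nodes at distances $1,\dots,R$ are the *branches* of $W$. By $(*)$, each branch is a tree with at most $\Delta^R$ nodes, joined to $W$ by a single edge. The end of this edge in $W$ is a variable, the *root* of the branch. Nodes at distance greater than $R$ from $W$, possibly infinite, are *far*.

**Lemma 3.** *Let $W$ be closed, and let $p$ be a fractional labeling of $H$ that is integral on $W$ and loose at all far nodes. Then $p$ is exact on every $U\supseteq W$ with $|U|\le m$.*

*Proof.* We use induction on $|U|$, the case $U=W$ being clear. Let $Y=U\setminus W\ne\emptyset$. Degrees are taken in the subgraph induced by $U$. By Lemma 1, we may assume that all nodes of $Y$ have degree at least 2.

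We first find a path of $\ell$ nodes of $Y$, all of degree 2. Let $t$ be the number of edges between $W$ and $Y$. By $(*)$, each of them starts a path of $h$ nodes of $Y$ that moves away from $W$, and these paths are disjoint. So $t\le|Y|/h$, and
$$\beta\equiv\sum_{u\in Y}(\deg u-2)\le2\eta|Y|+t\le3|Y|/h.$$
At most $\beta$ nodes of $Y$ have degree 3 or more, and their degrees sum to at most $3\beta$. The other nodes of $Y$ form cycles and at most $(3\beta+t)/2$ paths. A cycle has more than $\ell$ nodes. So if the desired path did not exist, we would have
$$|Y|\le\beta+\ell(3\beta+t)/2\le(3+5\ell)|Y|/h<|Y|.$$

This path contains $2R+2$ consecutive far nodes. To see this, suppose that one of its middle $2R+2$ nodes is not far. By $(*)$, in one direction from that node the distance to $W$ increases for $3R+2$ steps, and the last $2R+2$ nodes reached are far.

Hence $Y$ contains an induced path of length $2R$ whose ends are variables and whose nodes are far and have degree 2. Remove its inner nodes from $U$. By induction, we can draw a labeling of the remaining set with mean $p$. Let $a,b$ be the labels of the two ends.

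Apply Lemma 2 to each half of the path, rooted at its outer end. The fractional labelings $p^a$ and $p^b$ both equal $p$ at the midpoint, so together they form a fractional labeling of the path. By Lemma 1, it is the mean of a random labeling with end labels $a,b$. Use this labeling on the inner nodes. The resulting labeling of $U$ has mean $p$. □

A *state* is a pair $(W,p)$, where $W$ is closed and $p$ is a fractional labeling of $H$ that is integral on $W$, equals $z$ at distance at least $R$ from $W$, and has all nonzero entries at least $\sigma$. Let $E(W)$ be the set of edges spanned by $W$, and put
$$\Phi(W)=|W|+2M\big(|W|-|E(W)|\big).$$
By the choice of $\eta$,
$$|W|\le m\quad\text{implies}\quad|W|\le2\Phi(W).\tag{2}$$
Let $\theta'=\min\{\theta,\sigma\}$, $J=\lceil1/\theta'\rceil$ and $K=(2M+1)(\Delta+1)JB^2$. A state has *age $t$* if $\Phi(W)\le tK$ and $|W|\le2tK$. Thus $(\emptyset,z)$ has age 0.

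**Lemma 4.** *Let $(W,p)$ have age $t$, where $3(t+1)K\le m$. Let $Y$ be a set of at most $JB$ nodes outside $W$. Let $p'$ be a fractional labeling of $H$ that equals $p$ outside $Y$ and is loose at all far nodes. Then there is $W'\supseteq W\cup Y$ such that $p'$ is a convex combination of fractional labelings $p''$ for which $(W',p'')$ is a state of age $t+1$. Every $p''$ equals $p$ on each branch of $W$ that is not contained in $W'$.*

*Proof.* To *absorb* a node means to add it to the current set, together with its variables if it is a constraint, and together with every branch of $W$ containing one of these nodes. This adds at most $B$ nodes.

Start from $W$, and absorb $Y$ and all its neighbors. This adds at most $(\Delta+1)JB^2$ nodes and raises $\Phi$ by at most $K$. Then, while the current set has an ear of length at most $2h$, absorb the inner nodes of one such ear. Such a step adds at most $M$ nodes. It adds more edges than nodes, because the ear does and the other new nodes can be attached one at a time. So it lowers $\Phi$.

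No step adds more than $K$ nodes. By (2) and induction, the size therefore never exceeds $2(t+1)K$. The process ends with a closed set $W'$ satisfying the bounds for age $t+1$.

Each branch of $W$ is contained in $W'$ or disjoint from it. Those disjoint from $W'$ are exactly the branches of $W'$ rooted in $W$. Call them old, and call the other branches of $W'$ new. Outside $W'$ and the old branches, $p'=z$. Also $p'_w=z_w$ at the root $w$ of a new branch. Indeed, $w\notin W$ has a neighbor outside $W'$, so $w\notin Y$ and $w$ is at distance at least $R$ from $W$.

By Lemma 3, the restriction of $p'$ to $W'$ is the mean of a random labeling $\omega$. Define $p''$ to be $\omega$ on $W'$ and $p$ on the old branches. On a new branch with root $w$, use the fractional labeling $z^{\omega_w}$ from Lemma 2. Elsewhere use $z$. Then $(W',p'')$ is a state, and the mean of $p''$ is $p'$. □

Let $F_t$ be the convex hull of the points $x(p)$ over all states of age $t$. The last step of the next proof is the segment argument of [11, Lemma 1].

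**Lemma 5.** *If $3(t+1)K\le m$ and a rational polytope $Q$ contains $F_{t+1}$, then $Q^1$ contains $F_t$.*

*Proof.* Let $(W,p)$ have age $t$ and let $\pi\in \mathbb Z^n$. By (1), it is enough to write $x(p)$ as a convex combination of points $x\in F_{t+1}$ with $\pi x\in \mathbb Z$.

A *piece* is a branch of $W$ or a single far variable. A *choice* for a piece is a labeling $\omega$ of it that uses only labels of positive probability under $p$. Its *weight* is $\sum_v\pi_{v,\omega_v}$, summed over the variables of the piece. A piece is *active* if it has two choices of different weights. By Lemma 1, an inactive branch contributes an integer to $\pi x(p)$. For an inactive far variable $v$, the coefficient $\pi_{v,a}$ does not depend on $a$.

Suppose that at most $J$ pieces are active. Apply Lemma 4 with $Y$ their union and $p'=p$. For each resulting $p''$, consider the contributions to $\pi x(p'')$ from $W'$, from the branches of $W$ outside $W'$, and from the remaining variables. All are integers, as required.

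Otherwise select $J$ active pieces. For each, take choices $\omega,\omega'$ with $\omega$ of greater weight, and let $d$ on this piece be $\theta'$ times the difference of their incidence vectors. Let $d$ vanish on $W$ and on the other pieces. On each far constraint $e$, put $d_e=\Lambda_e\big((d_v)_{v\in V(e)}\big)$.

All choices for a branch agree with the label of its root, so $p\pm d$ satisfy the marginal equations. They are nonnegative and loose at far nodes by the choice of $\theta'$. They differ from $p$ on at most $JB$ nodes. Lemma 4 gives $x(p\pm d)\in F_{t+1}$. Moreover,
$$\pi x(p+d)-\pi x(p)=\pi x(p)-\pi x(p-d)\ge J\theta'\ge1.$$
So each half of the segment from $x(p-d)$ to $x(p+d)$ contains a point with $\pi x\in \mathbb Z$, and $x(p)$ lies between these two points. □

*Proof of Theorem 3.* Take $C=3K\Delta^R$. A state of age $r$ differs from $z$ on at most $2rK\Delta^R\le Cr$ nodes, so $F_r\subseteq Q$. Since $3rK\le m$, Lemma 5 can be applied $r$ times. It gives $x(z)\in F_0\subseteq Q^r$. □

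## 3. Proof of Theorem 2

A *random $N$-lift* of a graph replaces each node by $N$ copies and each edge by an independent uniform perfect matching between the copies of its ends. The following estimate is standard.

**Lemma 6.** *Fix a graph, $g$ and $0<\eta\le1$. There is $\gamma>0$ such that, with probability $1-o(1)$, a random $N$-lift has $o(N)$ cycles of length at most $g$, and each set $U$ of at most $\gamma N$ nodes spans at most $(1+\eta)|U|$ edges.*

*Proof.* Let the graph have $\nu$ nodes. Any $j\le N/2$ given edges are all present with probability at most $(2/N)^j$. Hence the expected number of cycles of length at most $g$ is $O(1)$. For $k\le N/6$ and $j=\lfloor(1+\eta)k\rfloor+1$, the expected number of $k$-sets spanning at least $j$ edges is at most
$$\binom{\nu N}{k}\binom{k^2}{j}\Big(\frac2N\Big)^j\le\Big(\frac{3\nu N}k\Big)^k\Big(\frac{6k}N\Big)^j\le\big(108\,\nu\,(k/N)^\eta\big)^k.$$
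For small $\gamma$, the sum over $1\le k\le\gamma N$ tends to 0. □

The construction is a random enlargement of the given program, in the spirit of [16]. Call a variable *private* if it occurs in exactly one constraint, and *shared* otherwise. Repeat each constraint $L$ times, giving each repetition its own private variables. Then take a random $N$-lift of the graph. Divide the costs of shared variables by $N$ and those of private variables by $LN$.

We first choose $L$. Let $k\ge1$ bound the sizes of the scopes, and let $\zeta>0$ be small. Fix an assignment to the copies of the shared variables, and let $\nu_v$ be the distribution of the values on the copies of $v$. Let $s$ be an assignment to the shared variables of a constraint $e$. The fraction of the $LN$ copies of $e$ that receive $s$ has expectation $\prod_v\nu_v(s_v)$.

Expose the at most $kLN$ relevant matching edges one at a time. Each changes the conditional expectation of the number of such copies by at most 2. By Azuma's inequality, the fraction deviates from its expectation by more than $\zeta$ with probability at most $2\exp(-\zeta^2LN/(8k))$. There are at most $(\prod_v|D_v|)^N$ assignments. So for a large constant $L$, with probability $1-o(1)$ all these deviations are at most $\zeta$ for all assignments.

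Next take a fractional labeling $z$ of the original program with positive entries and cost at most $LP+\epsilon/2$. Its least entry and the degrees in the enlarged program do not depend on $N$. They determine $g,\eta,C$ in Theorem 3.

Fix a lift that satisfies the deviation bound and Lemma 6. Delete one constraint, with its private variables, from each cycle of length at most $g$. For large $N$, the deviations are now at most $2\zeta$, and copying $z$ to all nodes gives a fractional labeling of cost at most $LP+\epsilon$. Theorem 3 with $m=\gamma N$ proves (c), and (a) holds by construction.

For (b), take a solution of the new program, with distributions $\nu_v$. Let $\nu'_v$ be $\nu_v$ conditioned on the values of probability greater than $(2\zeta)^{1/k}$. Draw the shared variables of the original program independently from the $\nu'_v$. Any assignment $s$ that a constraint $e$ can receive in this way has $\prod_v\nu_v(s_v)>2\zeta$. So some remaining copy of $e$ receives $s$, and $s$ can be completed on the private variables of $e$. Complete it at least cost.

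This gives a random solution of the original program. Its expected cost exceeds the cost of the given solution by at most $O(\zeta^{1/k})$, where the constant depends only on the original program and objective. Choosing $\zeta$ small enough at the start proves (b). □

## 4. Proof of Theorem 1

A *list* restricts a variable to a subset of $D$. A *gadget* is a $\Gamma$-program with lists, a rational linear objective and two distinct variables called terminals. Let $f(a,c)$ be the least cost of a solution with terminal values $a,c$, or $\infty$ if there is none. For $a\ne b$ and $c\ne d$, the gadget is a *link from $(a,b)$ to $(c,d)$* if
$$f(a,c)+f(b,d)<f(a,d)+f(b,c).$$
The link is *soft* if at least one term on the right is finite. It is also a link from $(b,a)$ to $(d,c)$ and, with the terminals exchanged, from $(c,d)$ to $(a,b)$.

Links can be composed. Restrict each terminal to its two values, and add costs on the terminals so that both terms on the left vanish and both terms on the right are positive. Now glue the second terminal of a link from $(a,b)$ to $(c,d)$ to the first terminal of a link from $(c,d)$ to $(c',d')$. The result is a link from $(a,b)$ to $(c',d')$, and it is soft if either part is soft.

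Call $\Gamma$ *hard* if there is a soft link from some $(a,b)$ to $(b,a)$, and *easy* otherwise. Such a link is a soft self-loop in the language of [19].

**Lemma 7.** *If $\Gamma$ is hard, then (ii) holds and linear optimization is NP-hard.*

*Proof.* Take a soft link from $(a,b)$ to $(b,a)$, with list $\{a,b\}$ on both terminals. We may assume that $f(b,b)$ is finite. We define a source program on a graph, with a 0,1 variable $\xi_u$ for each vertex.

- If $f(a,a)=\infty$, impose $\xi_u+\xi_v\le1$ on each edge and minimize $-\sum\xi_u$.
- Otherwise impose $y_{uv}=\xi_u\xi_v$ on each edge and minimize $\sum y_{uv}-\sum\xi_u$.

On a triangle, both programs are full-dimensional, with $LP\le-3/2$ and $IP=-1$. Apply Theorem 2 with $\epsilon=1/5$. For every large $N$ we get a source program of size $\Theta(N)$, with rescaled costs and relaxation $P_0$, and a point of $P_0^k$ that is cheaper than every solution, where $k=\Omega(N)$.

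Place a copy of the gadget on each edge of its graph, and drop the lists and costs. This is a $\Gamma$-program of size $\Theta(N)$, with relaxation $P$. Read $\xi_u=1$ as the value $a$ and $\xi_u=0$ as $b$. For each feasible pair of terminal values, fix an optimal solution of the gadget.

The three or four points allowed by a source constraint are the vertices of a unimodular simplex. So an affine map with integer coefficients sends them to the chosen gadget solutions. These maps agree on the terminals, and together they give an integer affine map $\phi$ with $\phi(P_0)\subseteq P$. Split disjunctions pull back under $\phi$, so (1) gives $\phi(P_0^k)\subseteq P^k$.

Suppose that the image of the cheap point lies in $Conv(P_I)$. It is then the mean of a random solution. This solution respects the lists, since the forbidden coordinates have mean zero. Let $\Xi_u$ indicate that it gives $u$ the value $a$, so that $E\,\Xi=\xi$.

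In the first case, $\Xi$ is a solution of the source program. In the second case, $f$ is an affine function plus $\alpha\xi_u\xi_v$ with $\alpha>0$. The expected cost of the gadget on $uv$ equals this affine function at $\xi$ plus $\alpha y_{uv}$, and it is at least $E f(\Xi_u,\Xi_v)$. Hence $E\,\Xi_u\Xi_v\le y_{uv}$. The costs of the $y_{uv}$ are positive, so in both cases some solution of the source program costs no more than the cheap point. This is a contradiction.

Thus $P$ has rank $\Omega(N)$. With the upper bound $n$, this proves (ii). The same gadgets on an arbitrary graph, with suitable terminal costs and with large costs in place of lists, encode stable set or maximum cut. □

From now on $\Gamma$ is easy. The first part of the next lemma follows an argument of Fulla and Živný [15], and the second is that of Baker and Pixley [1].

**Lemma 8.** *In a $\Gamma$-program with lists, a partial assignment extends to a solution if all its restrictions to at most two variables do. Moreover, there is a map $\mu:D^3\to D$ that preserves every relation of $\Gamma$ when applied coordinatewise, always returns one of its arguments, and returns the repeated value when two arguments are equal.*

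*Proof.* Suppose that a minimal nonextendable partial assignment $t$ has at least three variables. Call three of them $1,2,3$, and fix the others to their values in $t$ by lists. For each $i\in\{1,2,3\}$, some solution agrees with $t$ except at $i$, where it has a value $b_i\ne t_i$.

Let $\{i,j,k\}=\{1,2,3\}$. Use $i,j$ as terminals, give $k$ the list $\{t_k,b_k\}$, and charge 1 for $b_k$. Then $f(t_i,b_j)=f(b_i,t_j)=0$, $f(t_i,t_j)=1$ and $f(b_i,b_j)\ge0$. This is a soft link from $(t_i,b_i)$ to $(b_j,t_j)$. Composing the links
$$(t_1,b_1)\to(b_2,t_2)\to(t_3,b_3)\to(b_1,t_1)$$
shows that $\Gamma$ is hard, a contradiction.

The maps $D^3\to D$ that preserve $\Gamma$ and return one of their arguments are the solutions of a $\Gamma$-program with lists, on the variable set $D^3$. Assign to each triple with a repeated value that value. On any two such triples, this agrees with one of the three coordinate projections, and the projections are solutions. So the assignment extends to a solution $\mu$. □

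The next proof adapts the method of Dalmau and Krokhin [12] to lift-and-project rounds.

**Lemma 9.** *Let $P$ be the relaxation of a $\Gamma$-program and $F$ a face of $[0,1]^n$. If $P^{[q]}\cap F\ne\emptyset$, then $P_I\cap F\ne\emptyset$.*

*Proof.* For $0\le k\le q$, let $A^k_v$ be the set of values $a$ such that $x_{v,a}>0$ for some $x\in P^{[k]}\cap F$. These sets are nonempty and decrease with $k$. So each $v$ has a level $k(v)<q$ with $A_v^{k(v)}=A_v^{k(v)+1}$.

A walk $v_0,e_1,v_1,\dots,e_l,v_l$ in $H$ *carries $a_0$ to $a_l$ at level $k$* if there is a sequence $a_0,\dots,a_l$ with $a_i\in A^k_{v_i}$ such that, for each $i$, some element of $S_{e_i}$ gives $v_{i-1},v_i$ the values $a_{i-1},a_i$. We need two facts.

1. Every walk from $v$ carries each $a\in A^k_v$ to some value at level $k$. To see this, take $x\in P^{[k]}\cap F$ with $x_{v,a}>0$ and follow the support of $x$.
2. Every closed walk at $v$ carries each $a\in A_v^{k+1}$ to itself at level $k$. Indeed, the disjunction on $x_{v,a}$ yields a point of $P^{[k]}\cap F$ with $x_{v,a}=1$, and we follow its support.

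We assign values $s_v$ in order of nonincreasing $k(v)$. We maintain that, once $v$ has been treated, every walk between treated variables $u,u'$ carries $s_u$ to $s_{u'}$ at level $k(v)$, and hence at every lower level.

Let $v$ be the next variable and $k=k(v)$. For a walk $\omega$ from a treated variable $u$ to $v$, let $B_\omega\subseteq A^k_v$ be the set of values to which $\omega$ carries $s_u$ at level $k$. Any two of these sets meet, as we see by following one walk and then the reverse of the other.

If two arguments of $\mu$ lie in $B_\omega$ and the third lies in $A^k_v$, then the result lies in $B_\omega$. To see this, carry the third argument backward along $\omega$ by Fact 1, and apply $\mu$ to the three sequences of values. The new sequence starts at $s_u$ and stays at level $k$.

It follows by induction that any $j\ge3$ of the sets meet. For $i=1,2,3$, take a point that lies in all of them except possibly the $i$th, and apply $\mu$ to these three points. So we can choose $s_v\in A_v^k$ in all the sets $B_\omega$. Since $A_v^k=A_v^{k+1}$, Fact 2 takes care of the closed walks at $v$.

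At the end, the restriction of $s$ to any one or two variables of a constraint $e$ extends to an element of $S_e$. By Lemma 8, applied to $e$ alone, $s$ satisfies $e$. It lies in $F$ because $s_v\in A^0_v$ for all $v$. □

Let $Z\ne\emptyset$ be the set of solutions of a $\Gamma$-program, and let $Z_v$ and $Z_{uv}$ be its projections. Reorderings like the following one underlie the algorithms in [8] and [19]. We give a direct proof, modeled on the triangle lemma for comparability graphs [17].

**Lemma 10.** *The sets $Z_v$ can be totally ordered so that every $Z_{uv}$ is closed under coordinatewise minimum and maximum.*

*Proof.* An *arc* at $v$ is an ordered pair of distinct elements of $Z_v$. Arcs $(a,b)$ at $u$ and $(c,d)$ at $v\ne u$ are *tied* if $Z_{uv}$ contains $(a,c)$ and $(b,d)$ but misses at least one of $(a,d)$ and $(b,c)$. The program itself, with zero costs, is then a link from $(a,b)$ to $(c,d)$. The tie is soft if exactly one of these pairs is missing.

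Let $[a,b]$ denote the class of an arc under the equivalence relation generated by ties. It suffices to find total orders in which tied arcs are both increasing or both decreasing.

*Step 1: no class contains an arc and its reverse.* Suppose that $(a_i,b_i)$ at $v_i$, for $0\le i\le k$, is a chain of ties with $v_k=v_0$ and $(a_k,b_k)=(b_0,a_0)$. No soft link starts at $(a_0,b_0)$. Otherwise, following it forward and backward and then following the chain would show that $\Gamma$ is hard. In particular, no tie in this class is soft.

Take a solution $s$ with $s_{v_0}=a_0$, and write $s_i=s_{v_i}$ and $Z_i=Z_{v_{i-1}v_i}$. Since $s_k=b_k$, there is a least $i\ge1$ with $(s_{i-1},b_i)\in Z_i$. For $1\le j<i$ we have $s_j\ne b_j$, and $(s_{j-1},b_{j-1})$ is tied to $(s_j,b_j)$. These ties belong to our class and are not soft, so $(b_{j-1},s_j)\notin Z_j$. Likewise $(b_{j-1},a_j)\notin Z_j$ for $1\le j\le i$.

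Chain $i$ copies of the program, gluing copies $j$ and $j+1$ at $v_j$, and give each glued variable the list $\{a_j,b_j,s_j\}$. The terminals are $v_0$ in the first copy and $v_i$ in the last. The terminal values $(a_0,a_i)$, $(b_0,b_i)$ and $(a_0,b_i)$ are feasible. The pair $(b_0,a_i)$ is not, since $b_0$ forces $b_1,\dots,b_{i-1}$ in turn. This is a soft link from $(a_0,b_0)$, a contradiction.

*Step 2: moving a triangle.* Let $a,b,t\in Z_u$ be distinct, with neither $(a,t)$ nor $(t,b)$ in $[a,b]$. Let $s$ be a solution with $s_u=t$. We claim that every arc $(c,d)\in[a,b]$, at any variable $v$, satisfies
$$s_v\notin\{c,d\},\qquad[c,s_v]=[a,t],\qquad[s_v,d]=[t,b].\tag{3}$$
The conclusion reproduces the hypothesis at $v$, so it suffices to treat a single tie. Reversing all arcs if necessary, assume that $(a,d)\notin Z_{uv}$.

If $(t,d)\in Z_{uv}$, then $(a,t)$ is tied to $(c,d)$, contrary to the hypothesis. So $(t,d)\notin Z_{uv}$. Hence $s_v\ne d$, and $(t,b)$ is tied to $(s_v,d)$. If $(a,s_v)\in Z_{uv}$, then $(a,b)$ is also tied to $(s_v,d)$, again contrary to the hypothesis. So $(a,s_v)\notin Z_{uv}$. Hence $s_v\ne c$, and $(a,t)$ is tied to $(c,s_v)$. This proves (3).

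*Step 3: choosing the orders.* Fix an order on the variables and a total order $\preceq$ on the subsets of $D$. For a class $X$, consider its arcs at the first variable where it has any, and let $T(X)$ be the set of their first entries. By Step 1, reversal divides the classes into pairs. From each pair select one class for which $T$ is least, and write $a<b$ if $[a,b]$ is selected. It remains to exclude a cycle $a<b<t<a$ at some variable $u$.

Step 2 applies to each side of such a triangle, in either direction. So the three classes have arcs at the same variables. By moving the triangle, we may assume that $u$ is the first of them. Now (3) with $v=u$ gives $T([a,b])=T([a,t])$. Call this set $T_a$, and define $T_b$ and $T_t$ in the same way.

The selection rule gives $T_a\preceq T_b\preceq T_t\preceq T_a$, so $T_a=T_b$. However, $a\in T_a$, while (3) shows that no arc of $[b,t]$ at $u$ involves $a$. Thus $a\notin T_b$, a contradiction. □

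We can now prove (i) for easy $\Gamma$. Let $x\in P^{[3q-2]}$, and take two variables $u,v$, possibly equal. Apply the disjunctions on $q-1$ coordinates of $x_u$ and $q-1$ coordinates of $x_v$, one per round. This writes $x$ as a convex combination of points of $P^{[q]}$ that are integral at $u$ and $v$. By Lemma 9, $Z\ne\emptyset$ and $(x_u,x_v)\in Conv(Z_{uv})$.

Order the sets $Z_v$ as in Lemma 10. Among the distributions on $Z_{uv}$ with marginals $x_u,x_v$, take one that maximizes the expected product of the positions of the two values. Its support is a chain, because moving mass from two incomparable pairs to their minimum and maximum would increase this expectation. It is therefore the joint law of the $t$-quantiles of $x_u$ and $x_v$, for $t$ uniform in $(0,1)$.

Using a single uniform $t$, give every variable $v$ the $t$-quantile of $x_v$. Almost surely, every pair of values lies in the corresponding $Z_{uv}$, so the assignment is a solution by Lemma 8. Its mean is $x$. Hence
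$$P^{3q-2}\subseteq P^{[3q-2]}\subseteq Conv(P_I).$$
One can optimize over a fixed number of lift-and-project rounds in polynomial time [3], [21]. Together with Lemma 7, this proves Theorem 1. □

## 5. Concluding remarks

The upper bound in Theorem 1 uses only lift-and-project cuts. So the dichotomy, with the same dividing line, also holds for the lift-and-project rank. The lower bounds hold for the Chvátal rank as well. We have not determined whether the Chvátal rank is bounded in case (i).

Full dimension cannot be dropped from Theorem 2. Put the relation $\{(a,b),(b,a),(c,c)\}$ on the edges of a triangle and charge only for the value $c$. Then $LP<IP$. Yet every program with this relation has bounded rank, since one variable determines its whole connected component.

Cornuéjols and Li [11] pointed out that the mixed integer closure and the semi-definite closure of Lovász and Schrijver [21] are incomparable. In one direction, the ranks can differ by a factor of $n$: Cook and Dash [9] gave a polytope with Chvátal rank 1 and semi-definite rank $n$. Theorem 3 gives a linear separation in the other direction.

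**Theorem 4.** *For infinitely many $n$, there is a polytope in $[0,1]^n$ with $O(n)$ facets and no integer point whose semi-definite rank is 1 and whose mixed integer rank is $\Omega(n)$.*

*Proof.* Take a random $N$-lift of the graph of the stable set program of $K_{21}$. This gives the stable set program of a random $N$-lift $G_0$ of $K_{21}$. By [6], with probability $1-o(1)$ the least eigenvalue of the 20-regular graph $G_0$ is at least $-2\sqrt{19}-o(1)>-9$. The eigenvalue bound of Lovász [20] then gives $\vartheta(G_0)\le\frac9{29}\cdot21N$ for the theta function.

By Lemma 6, deleting $o(N)$ vertices leaves a graph $G$ on $n$ vertices whose program satisfies the hypotheses of Theorem 3 with $\tau=1/5$ and $m=\Omega(n)$. For large $N$, we have $\vartheta(G)\le\vartheta(G_0)<n/3$. Let
$$Q\equiv\Big\{x\in[0,1]^n\ \Big|\ x_u+x_v\le1\text{ for all edges }uv,\ \ \sum_vx_v\ge n/3\Big\}.$$
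One semi-definite round on the edge inequalities yields $\sum_vx_v\le\vartheta(G)$ [21]. So the semi-definite closure of $Q$ is empty.

The point with all coordinates $2/5$ comes from a fractional labeling with entries at least $1/5$. Every point of the cube that satisfies the edge inequalities and differs from it in at most $n/6$ coordinates lies in $Q$. By Theorem 3, $Q^r\ne\emptyset$ for some $r=\Omega(n)$. □
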